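# The Theorems of Schwarz and Wilks for Learning Machines with Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical model selection rests on Schwarz's criterion (BIC) and on Wilks' chi-square law. Both are derived from a nondegenerate Fisher metric, which layered networks and mixtures do not have. We prove their counterparts for analytic learning machines with arbitrary singularities. (1) Every such machine has an explicit coordinate-free prior, a correction of Jeffreys' prior, under which the stochastic complexity equals BIC up to $O_p(1)$ at every true distribution in the machine. (2) For any two machines, both possibly singular, the error exponents of Bayesian model selection are determined by a learning coefficient that depends on the direction. The corrected prior attains a detection limit that no selection rule can pass, while positive priors can fail to attain it. (3) For the usual priors, the tail of the stochastic complexity is that of a chi-square variable with $2\lambda$ degrees of freedom, where $\lambda$ is the learning coefficient. As an application, we prove Watanabe's suggestion that Jeffreys' prior finds the true perceptron with higher probability than a positive prior.

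## 1 Introduction

For a regular statistical model of dimension $d$, the stochastic complexity equals BIC up to a bounded term [22], and its fluctuation obeys a chi-square law [26]. Layered networks and mixtures are not regular. For them, Watanabe showed that the coefficient $d/2$ of BIC is replaced by a learning coefficient $\lambda$ [24,25]. With a positive prior, $\lambda$ is often smaller than $d/2$. Hence the proposal to use BIC with the effective dimension [9] fails for such priors [21], and BIC is generally held to have no Bayesian meaning in singular models [6].

In [24], Watanabe proved that Jeffreys' prior gives $\lambda\ge d/2$, with equality for the three-layer perceptron. He suggested that this prior finds the true model with higher probability. Two questions remain. The inequality can be strict [25], so it is not clear that any prior gives BIC in a general machine. Also, a wrong selection is a rare event, whose probability cannot be read from the average stochastic complexity.

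Such rare events are understood in regular models [3,20]. For nonregular models, Chambaz and Rousseau gave upper bounds on the probability of overestimating the order [1]. The known limit laws of marginal and maximum likelihood ratios at singularities depend on the particular model [5,14].

In this paper, we construct the required prior (Theorem 1), determine the error exponents of model selection (Theorem 2), and show that the prior is optimal for this purpose (Theorem 3). We then prove a chi-square tail law that holds at every singularity (Theorem 4), and study the perceptron (Theorem 5).

## 2 Stochastic Complexity

A learning machine is a family of positive densities $p_w(x)$, continuous in $w\in W$. We always assume the following condition.

**(A)** The set $W\subset R^{\bar d}$ is compact, is defined by finitely many analytic inequalities, and is the closure of its interior. There is a density $q_*$ such that, for every $s<\infty$, the map $w\mapsto p_w/q_*$ extends to a nonconstant $L^s(q_*)$-valued real analytic function on a connected neighborhood of $W$, and $q_*/p_w$ is bounded in $L^s(q_*)$ on $W$.

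By Hölder's inequality, $q_*$ can be replaced by any member of the machine. Examples are analytic networks of any depth with bounded inputs and gaussian noise, gaussian location mixtures, and discrete latent variable models with positive probabilities. The *dimension* $d\le\bar d$ is the maximal rank of the Fisher information matrix $I(w)$.

Let $q$ be a member of the machine and $\varphi$ a prior. We put
$$\Delta_w=\frac{p_w}{q}-1,\qquad L_w=\prod_{i=1}^n\frac{p_w(X_i)}{q(X_i)},\qquad Z(A)=\int_A L_w\,\varphi(dw),\qquad Z=Z(W).$$
The stochastic complexity is $F(X^n)=-\sum_i\log q(X_i)-\log Z$, and $F(n)$ is its average under $q$. As in [24], $S$ is the entropy of $q$, $H(w)=KL(q\|p_w)$, and
$$F_0(n)=-\log\int e^{-nH(w)}\varphi(dw).$$
We write $E_w$ for expectation under samples from $p_w$, $\|\cdot\|$ for the norm of $L^2(q)$, and $\rho(w,w')^2=\int(\sqrt{p_w}-\sqrt{p_{w'}})^2dx$. Open balls are denoted by $B(\cdot,r)$. The sign $\asymp$ and the word *comparable* mean equality up to a factor between two positive constants.

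The next two lemmas also hold, with the same proofs, for the disjoint union of finitely many machines with a common $q_*$.

**Lemma 1** *There is an analytic map $\Lambda:W\to R^J$ such that, for every $1\le s<\infty$,*
$$\|(p_w-p_{w'})/q_*\|_{L^s(q_*)}\asymp|\Lambda(w)-\Lambda(w')|\asymp\rho(w,w')\asymp KL(p_w\|p_{w'})^{1/2}.$$

(Proof) Fix $s>1$ and put $\Phi=(p_w-p_{w'})/q_*$. At a point of $W\times W$, consider the germs $\langle e,\Phi\rangle$ with $e$ in the dual of $L^s$. The ring of convergent power series is Noetherian, so finitely many germs $\langle e_j,\Phi\rangle$ generate the same ideal. Hence the dual space is the union over $N$ of the closed, convex, symmetric sets
$$\{e:\ |\langle e,\Phi\rangle|\le N\max_j|\langle e_j,\Phi\rangle|\text{ within distance }1/N\text{ of the point}\}.$$
By Baire's theorem, one of them contains a ball around $0$. By compactness of $W\times W$, we obtain $\|\Phi\|_s\le C\max_j|\langle e_j,\Phi\rangle|$ everywhere, with finitely many $e_j$.

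Replace each $e_j$ by a bounded function within distance $1/(2C)$, and put $\Lambda_j(w)=\int e_jp_w\,dx$. Then $\|\Phi\|_s\le 2C|\Lambda(w)-\Lambda(w')|\le C'\|\Phi\|_1$. So all these norms are equivalent, and one $\Lambda$ serves for all $s$. Finally,
$$\|\Phi\|_1^2/4\le\rho^2\le KL\le\int (p_w-p_{w'})^2/p_{w'}\,dx\le C\|\Phi\|_4^2.$$
(Q.E.D.)

**Lemma 2** *(1) For every real $s$,*
$$E_v(L_w/L_{w'})^s\le\exp\{C_s\,n\,\rho(w,w')(\rho(w,w')+\rho(v,w'))\}.$$
*If $s\le0$ or $s\ge1$, the supremum of this bound over $w\in A$ also bounds $E_v\{Z(A)/(\varphi(A)L_{w'})\}^s$.*

*(2) For every $r>0$,*
$$E_v\{Z(B(v,r)^c)/L_v\}^{1/2}\le C\sum_{j\ge0}\varphi(B(v,2^{j+1}r))^{1/2}\exp(-4^jnr^2/8).$$

(Proof) (1) Put $\chi=p_w/p_{w'}$. Then $\chi^s\le1+s(\chi-1)+C_s(\chi-1)^2(1+\chi^{s-2})$, and $E_v(\chi-1)=\int(p_v-p_{w'})(\chi-1)dx$. Apply Hölder's inequality and Lemma 1. The second assertion is Jensen's inequality.

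(2) This is a standard argument [11]. By Lemma 1, the shell $2^jr\le\rho(v,\cdot)<2^{j+1}r$ splits into boundedly many sets $A$, each inside a ball of radius $2^{j-1}r$ centered in the shell. Hellinger balls are convex. Hence every predictive density based on $A$ has affinity at most $1-4^jr^2/8$ with $p_v$. Conditioning on one sample after another gives $E_v(Z(A)/L_v)^{1/2}\le\varphi(A)^{1/2}(1-4^jr^2/8)^n$. Sum over $A$ and $j$. (Q.E.D.)

## 3 General Learning Machines

In this section, we introduce a directional version of the learning coefficient, and construct a prior for which it is always $d/2$.

**Definition.** We use three kinds of priors.

(1) A prior is of *analytic type* if its density is $\varphi_*\prod_j|g_j|^{\alpha_j}$, where $\varphi_*$ is continuous and strictly positive on $W$, and the finitely many $g_j\not\equiv0$ are analytic. It is *positive* if there is no factor $g_j$.

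(2) If $d=\bar d$, *Jeffreys' prior* is proportional to $\sqrt{\det I(w)}$. By Lemma 1, $I(w)$ is comparable to the Gram matrix of $\partial\Delta_w/\partial w_i$ in $L^2(q)$. So this prior is comparable to one of analytic type.

(3) Let $\mathrm{Vol}$ be the $d$-dimensional Hausdorff measure on the set of distributions $\{p_w\}$ with the metric $\rho$. The *corrected prior* is
$$\varphi^*(dp)\ \propto\ \frac{\mathrm{Vol}(dp)}{\omega(p)},\qquad \omega(p)=\inf_{0<r\le1}\frac{\mathrm{Vol}(B(p,r))}{r^d}.\tag{1}$$

The corrected prior depends only on the set of distributions, and any measurable section lifts it to $W$. If $d=\bar d$, the area formula shows that it is comparable to the image of $\sqrt{\det I(w)}\,dw/\omega(p_w)$. It adds weight where the machine is thin.

The *tangent cone* $\mathcal C\subset L^2(q)$ is the set of limits of $\Delta_{w_i}/\epsilon_i$ with $\epsilon_i\downarrow0$. For $y\in L^2(q)$, the *directional learning coefficient* is
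$$\lambda(y)=\lim_{\delta\to0}\ \lim_{\epsilon\to0}\frac{\log\varphi\{w:\|\Delta_w-\epsilon y\|<\delta\epsilon\}}{2\log\epsilon}.\tag{2}$$
We say that it exists if the upper and lower limits in $\epsilon$ have the same limit as $\delta\to0$. Inclusions between balls show that $\lambda(y)$ is lower semicontinuous, constant on open rays, and at least $\lambda(0)$. It is infinite outside $\mathcal C$. By Lemma 1, $\lambda=\lambda(0)$ is the usual learning coefficient.

**Lemma 3** *(1) The set $\{\Delta_w/\|\Delta_w\|\}$ is relatively compact, and every $y\in\mathcal C$ equals $\lim_{\epsilon\to0}\Delta_{w(\epsilon)}/\epsilon$ for some $w(\epsilon)$.*

*(2) If the prior is comparable to one of analytic type, then $\lambda(y)$ exists and takes finitely many values on $\mathcal C$, all finite.*

*(3) For Jeffreys' prior, $\lambda(y)\ge d/2$. Equality holds exactly on the support of the $d$-dimensional Hausdorff measure of $\mathcal C$.*

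(Proof) Apply resolution of singularities [12,25] to the product of $\|\Delta_w\|^2$, the functions defining $W$, and the $g_j$. It gives a proper analytic map, a diffeomorphism off null sets, in whose local coordinates each factor and the Jacobian is a monomial times a unit. Splitting charts into orthants, we cover a neighborhood of $\{\Delta_w=0\}$ in $W$ by finitely many closed cubes $[0,c]^{\bar d}$, on which
$$\Delta=u^ka(u),\qquad\|a(u)\|=1,\qquad\varphi(dw)\asymp u^hdu.\tag{3}$$
Here $k,h$ are multi-indices, with real $h_i>-1$. The function $a$ is analytic with values in $L^4(q)$, because $\|\Delta\|_4\le Cu^k$ makes the Taylor series of $\Delta$ divisible by $u^k$. The unit $\|a\|$ has been absorbed into a coordinate.

Call $\{u_i=0\}$ a *face* if $k_i>0$. Then $\mathcal C$ is the cone over the images of the faces under $a$. Moving from a face into its cube proves (1).

We claim that, for $0\ne y\in\mathcal C$,
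$$\lambda(y)=\min\Big\{\frac{h_i+1}{2k_i}:\ \frac{y}{\|y\|}\in a(\{u_i=0\})\Big\},\tag{4}$$
where the minimum is over the faces of all cubes. Denote the right side by $\nu$. For small $\delta$, the set in (2) stays away from the faces that do not occur in (4). Integrating $u^h$ over $u^k\le C\epsilon$ then bounds its mass by $C\epsilon^{2\nu}|\log\epsilon|^{\bar d}$. Conversely, a minimizing face has interior points at which $a$ is arbitrarily close to $y/\|y\|$. Near such a point, the set has mass comparable to $\epsilon^{2\nu}$. For $y=0$ the same argument applies with all faces. This proves (2).

For (3), use the coordinates $\vartheta=u^k,u_2,\dots,u_d$ near an interior point of a face $\{u_1=0\}$. Then $\partial_\vartheta\Delta=a+O(u_1)$ and $\partial_i\Delta=\vartheta(\partial_ia+O(u_1))$. So Jeffreys' density in these coordinates is comparable to $\vartheta^{d-1}(\mathcal J+O(u_1))$, where $\mathcal J$ is the $(d-1)$-dimensional Jacobian of $a$ on the face. Hence $(h_1+1)/k_1\ge d$, with equality if and only if $\mathcal J\ne0$. Now use (4). (Q.E.D.)

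**Remark.** For $y=0$, part (3) decides when equality holds in Watanabe's inequality. This case is a form of the density theorem of Kurdyka and Raby [16]. For example, take a gaussian vector with mean $(a,a^2b)$, where $|a|,|b|\le1$. At the origin, the uniform prior has $\lambda=1/2$, and Jeffreys' prior $a^2\,da\,db$ has $\lambda=3/2$. Here $\omega\asymp|a|$, so the corrected prior is comparable to $|a|\,da\,db$ and has $\lambda=1$.

**Theorem 1** *The measure in (1) is finite. There is $c>0$ such that, for every $q$ in the machine and every $r\le1$,*
$$c\,r^d\le\varphi^*(B(q,r))\le C_q\,r^d,\tag{5}$$
*where $C_q<\infty$. With the corrected prior, at every true distribution $q$ in the machine,*
$$F(X^n)=-\max_w\sum_{i=1}^n\log p_w(X_i)+\frac d2\log n+O_p(1),\qquad F(n)=Sn+\frac d2\log n+O(1).$$
*The upper bound on $F(n)-Sn$ is uniform in $q$. Moreover, $\lambda(y)=d/2$ for all $y\in\mathcal C$.*

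(Proof) A bi-Lipschitz map changes $\mathrm{Vol}$ and $\omega$ by bounded factors. By Lemma 1, we may therefore work on the compact subanalytic set $\mathcal M=\Lambda(W)$ with the Euclidean metric. Put $V(x,r)=\mathrm{Vol}(B(x,r))$ and $\mu=\mathrm{Vol}/\omega$. The set $\mathcal M$ has dimension $d$. Also $V(x,r)>0$ for $x\in\mathcal M$, since interior points of rank $d$ are dense in $W$.

We use four known facts. Subanalytic means globally subanalytic.

(a) The part of a compact subanalytic set of dimension $k$ inside any ball of radius $R$ is covered by $C(R/s)^k$ balls of radius $s\le R$ [28]. In particular, $V(x,r)\le Cr^d$.

(b) Outside a compact subanalytic set $\Sigma$ of dimension less than $d$, the set $\mathcal M$ is a finite union of graphs of $C^1$ maps with bounded derivatives over open subsets of $d$-planes, whose frontiers lie in $\Sigma$ [15]. Hence $V(x,r)\ge cr^d$ when $r\le\mathrm{dist}(x,\Sigma)$.

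(c) The function $V$ is a polynomial in finitely many subanalytic functions $A_i(x,r)$ and the logarithms of positive ones [2]. So $V(x,r)/r^d$ is definable in an o-minimal structure, and for fixed $x$ it is monotone near $r=0$ [23].

(d) A subanalytic function $f(\xi,\tau)$, with $\tau$ a real variable, equals $a(\xi)|\tau-\theta(\xi)|^\alpha u(\xi,\tau)$ on each of finitely many cells, where $u\asymp1$ [17].

*Lower bound in (5).* Fact (d) has the following consequence. Given finitely many subanalytic $f$ and $\ell>0$, there are $\ell',C>0$ such that, for every $\xi$, each interval of length $\ell$ contains one of length $\ell'$ on which each $f(\xi,\cdot)$ vanishes or varies by a factor at most $C$. To see this, remove the boundedly many cell endpoints and points $\theta(\xi)$, and take the middle third of the longest remaining interval.

Apply this to $A_i(x,\tau r)$ on $0<\tau<1$. Let $c_i$ be the value of $A_i$ at one point of the resulting interval. On that interval, $\log A_i=b_i+\log(A_i/c_i)$ with $b_i=\log c_i$. The logarithm restricted to $[1/C,C]$ is subanalytic. So there $V(x,\tau r)$ agrees with one fixed subanalytic function of $(x,r,b,c,\tau)$, where $b,c$ are treated as extra parameters.

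A second application gives constants $\ell,C$, independent of $(x,r)$, and some $\tau\in(0,1-\ell)$ such that
$$V(x,(\tau+\ell)r)\le C\,V(x,\tau r).$$
For $z\in B(x,\tau r)$ it follows that $\omega(z)\le V(z,\ell r)/(\ell r)^d\le CV(x,\tau r)/(\ell r)^d$. Integration over $B(x,\tau r)$ yields $\mu(B(x,r))\ge(\ell r)^d/C$.

*Upper bound in (5).* Fix $x$ and $R\le1/2$. By (a) and (c),
$$V(x,R)/R^d\le C_xV(x,r)/r^d\qquad(R\le r\le1).\tag{6}$$
We integrate $1/\omega(z)=\sup_r r^d/V(z,r)$ over $z\in B(x,R)$, dividing the radii into three classes.

- If $r\ge2R$, then $V(z,r)\ge V(x,r/2)$. By (6), these radii contribute at most $C_xR^d$.
- The radii $r\le\mathrm{dist}(z,\Sigma)$ contribute at most $CR^d$, by (a) and (b).
- Any other radius lies in $[s,2s]$ for some $s=2^{-j}R$, and then $\mathrm{dist}(z,\Sigma)<2s$. By (a), such points $z$ split into $C(R/s)^{d-1}$ sets $A$ of diameter less than $s$. On each of them $V(z,r)\ge\mathrm{Vol}(A)$, so it contributes at most $(2s)^d$. The total is at most $CR^d\sum_j2^{-j}$.

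Thus $\mu(B(x,R))\le C_xR^d$. By compactness $\mu$ is finite, and (5) is proven. With Lemma 3 (1), it gives $\lambda(y)=d/2$ on $\mathcal C$.

*Stochastic complexity.* Apply Lemma 2 and (5) to the ball $B(q,n^{-1/2})$ and its complement. We obtain
$$E_qZ^{-1}\le Cn^{d/2},\qquad E_qZ^{1/2}\le C_qn^{-d/4}.$$
Hence $\log Z+(d/2)\log n$ is bounded in $L^1$. The first inequality and Jensen's inequality give the uniform upper bound.

It remains to show that $\max_w\log L_w=O_p(1)$. We use Gassiat's inequality [8]. Since $\log(1+x)\le x-x_-^2/2$, with $x_-$ the negative part,
$$0\le\max_w\log L_w\le\sup_a\frac{(\sum_ia(X_i))^2}{2\sum_ia_-(X_i)^2},\qquad a=\Delta_w/\|\Delta_w\|.$$
By (3), these $a$ lie in finitely many analytic $L^4$-valued families over compact sets, with mean zero and norm one. By Sobolev's inequality, the numerator is uniformly $O_p(n)$. Compactness gives $\inf_aE_qa_-^2>0$. By the uniform law of large numbers, the denominator is at least $cn$ with probability tending to one. (Q.E.D.)

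## 4 Model Selection

In this section, we compare two machines $j=1,2$ that both contain $q$. They need not be nested, and both may be singular at $q$. Each prior is either the corrected prior or comparable to one of analytic type. The symbols $d_j,\mathcal C_j,\lambda_j(y),\lambda_j,Z_j$ refer to machine $j$.

Put $\epsilon_n=\sqrt{\log n/n}$. A *local sequence with limit $y$* is a sequence $q_n$ in one of the machines with $(q_n/q-1)/\epsilon_n\to y$. The constant sequence $q$ has limit $0$. We define
$$T_n=\frac{\log(Z_2/Z_1)}{\log n},\qquad D_j(h)=\min_{z\in\mathcal C_j}\Big\{\frac{\|h-z\|^2}2+\lambda_j(z)\Big\},\qquad D=D_1-D_2,$$
for $h\in L^2(q)$. Machine 2 has the smaller stochastic complexity when $T_n>0$.

**Theorem 2** *Let the samples be taken from a local sequence with limit $y$. For $G\subset R$, put $\mathcal E(G)=\inf\{\|h-y\|^2/2:\ D(h)\in G\}$. Then, for every Borel set $G$,*
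$$n^{-\mathcal E(\mathrm{int}\,G)-o(1)}\le P(T_n\in G)\le n^{-\mathcal E(\mathrm{cl}\,G)+o(1)},$$
*in the sense of a large deviation principle with speed $\log n$. In particular, $T_n\to D(y)$ in probability.*

(Proof) For $z\in\mathcal C_j$, choose $w_n(z)$ in machine $j$ with $\Delta_{w_n(z)}/\epsilon_n\to z$, taking $p_{w_n(0)}=q$. Put $\xi_n(z)=\log L_{w_n(z)}/\log n$. For finitely many $z$ and real $s_z$, Taylor's formula and Lemma 1 give
$$\frac{\log E\prod_zL_{w_n(z)}^{s_z}}{\log n}\to\sum_zs_z\Big(\langle y,z\rangle-\frac{\|z\|^2}2\Big)+\frac12\Big\|\sum_zs_zz\Big\|^2.$$
The limit is finite and smooth. By the Gärtner–Ellis theorem [4], the vector $(\xi_n(z))_z$ satisfies the large deviation principle with speed $\log n$ and rate
$$\xi\mapsto\inf\{\|h-y\|^2/2:\ \langle h,z\rangle-\|z\|^2/2=\xi(z)\text{ for all }z\}.\tag{7}$$

Fix a large $A$ and a small $\eta>0$. We choose $R$, $s$, and $\delta$ in this order. Lemma 2 (2), centered at $q_n$, and Lemma 2 (1) show that, for large $R$,
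$$Z_j\{\|\Delta_w\|>R\epsilon_n\}\le n^{-\lambda_j-1}$$
except with probability $O(n^{-A})$. We also require $R/2>\|y\|+\sqrt{2A}$.

Cover the compact set $\mathcal C_j\cap\{\|z\|\le R\}$ by balls of radii $\delta_z\le\delta$ around the points of a finite subset $N_j$ containing $0$. We take $\delta_z$ so small that $\lambda_j\ge\lambda_j(z)-\eta$ on the ball, and that
$$B_z=\{w:\|\Delta_w-\epsilon_nz\|<\delta_z\epsilon_n\}$$
has prior mass between $n^{-\lambda_j(z)-\eta}$ and $n^{-\lambda_j(z)+\eta}$ for large $n$. By Lemma 3 (1), the sets $B_z$ eventually cover $\{\|\Delta_w\|\le R\epsilon_n\}$.

By Lemma 2 (1) with exponents $\pm s$, the ratio $Z_j(B_z)/(\varphi_j(B_z)L_{w_n(z)})$ lies in $[n^{-\eta},n^\eta]$ except with probability $2n^{-s\eta+C_s\delta R}$. This is $O(n^{-A})$ if $s$ is large and $\delta$ is small. Therefore, except with probability $O(n^{-A})$,
$$\frac{\log Z_j}{\log n}=\max_{z\in N_j}\{\xi_n(z)-\lambda_j(z)\}+O(\eta).\tag{8}$$
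If also $\delta R\le\eta$, then for $\|h\|\le R/2$,
$$\frac{\|h\|^2}2-D_j(h)=\max_{z\in N_j}\Big\{\langle h,z\rangle-\frac{\|z\|^2}2-\lambda_j(z)\Big\}+O(\eta),\tag{9}$$
because points with $\|z\|>R$ do no better than $z=0$.

Equations (7)–(9) and the contraction principle give both bounds, with $G$ shrunk or enlarged by $O(\eta)$ and with an additive error $n^{-A+o(1)}$. Let $\eta\to0$ and $A\to\infty$. In the upper bound, this limit is justified because (9) makes $D$ weakly continuous on balls, so that it maps closed balls to compact sets. (Q.E.D.)

**Remark.** Consider reduced rank regression with whitened inputs and true matrix zero, and compare ranks $r$ and $r+1$ with corrected priors. Then $2D(h)=s_{r+1}(h)^2-(d_2-d_1)$, where $s_{r+1}$ is the $(r+1)$-th singular value. So the larger rank is selected with probability $n^{-(r+1)(d_2-d_1)/2+o(1)}$. When both machines are singular, the exponent at $q$ need not be $\lambda_2-\lambda_1$.

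Any rule can make such errors rarer by raising its threshold. A fair comparison must also ask which alternatives the rule still finds. We do this in the spirit of Hoeffding [13].

**Definition.** Consider an arbitrary rule for choosing a machine from $X^n$. Its *exponent* $e$ at $q$ is the infimum, over local sequences in machine 1, of
$$\liminf_{n\to\infty}\frac{-\log P(\text{machine 2 is chosen})}{\log n}.$$
The rule *detects* $y\in\mathcal C_2$ if it chooses machine 2 with probability tending to one along all local sequences with limit $y$. It *misses* $y$ if this probability tends to zero. It is *efficient* if it detects every $y\in\mathcal C_2$ with $\mathrm{dist}(y,\mathcal C_1)^2/2>e$.

**Theorem 3** *Assume $\mathcal C_2\not\subset\mathcal C_1$.*

*(1) Every rule with exponent $e$ misses every $y\in\mathcal C_2$ with $\mathrm{dist}(y,\mathcal C_1)^2/2<e$.*

*(2) Suppose that $\lambda_1(\cdot)$ is constant on $\mathcal C_1$ and that $\gamma>\lambda_1-\lambda_2$. The rule that chooses machine 2 when $T_n>\gamma$ has exponent*
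$$\kappa=\lambda'-\lambda_1+\gamma,\qquad\lambda'=\inf_{z\in\mathcal C_2\setminus\mathcal C_1}\lambda_2(z).$$
*It is efficient if and only if $\lambda_2(\cdot)$ is constant on $\mathcal C_2\setminus\mathcal C_1$.*

*(3) If $d_2>d_1$ and corrected priors are used, then minimizing the stochastic complexity is efficient and has exponent $(d_2-d_1)/2$, whatever the singularities at $q$.*

(Proof) (1) Take $z\in\mathcal C_1$ and $e'$ with $\|y-z\|^2/2<e'<e$. Let $q_n$ have limit $y$, and let $q_n'$ in machine 1 have limit $z$. By (7), under $q_n$, the log likelihood ratio of $q_n$ to $q_n'$ divided by $\log n$ tends to $\|y-z\|^2/2$. So every event satisfies $P_{q_n}\le n^{e'}P_{q_n'}+o(1)$. Apply this to the choice of machine 2.

(2) Here $D_1(h)=\mathrm{dist}(h,\mathcal C_1)^2/2+\lambda_1$. Suppose $D(h)\ge\gamma$, and let $z$ attain the minimum in $D_2(h)$. Then $z\notin\mathcal C_1$, since otherwise $D(h)\le\lambda_1-\lambda_2<\gamma$. Hence
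$$\mathrm{dist}(h,\mathcal C_1)^2/2\ \ge\ \kappa+\|h-z\|^2/2+(\lambda_2(z)-\lambda')\ \ge\ \kappa.\tag{10}$$
Theorem 2 gives $e\ge\kappa$.

A point $y\in\mathcal C_2$ with $\mathrm{dist}(y,\mathcal C_1)^2/2>\lambda_2(y)-\lambda_1+\gamma$ has $D(y)>\gamma$, so it is detected. Scaling $y$ and using (1), we get $e\le\kappa$. This also proves efficiency when $\lambda_2(\cdot)$ is constant on $\mathcal C_2\setminus\mathcal C_1$.

Otherwise, take $y\in\mathcal C_2\setminus\mathcal C_1$ with $\lambda_2(y)>\lambda'$, scaled so that $\mathrm{dist}(y,\mathcal C_1)^2/2=\kappa$. Then (10) is impossible for $h=y$, so $D(y)<\gamma$. By continuity, slightly larger multiples of $y$ are missed, and the rule is not efficient.

(3) Apply (2) with $\gamma=0$, and Theorem 1. (Q.E.D.)

## 5 Tail Probability

In this section, we study one machine with a prior of analytic type, and obtain a probability up to a factor $1+o(1)$. Let $m$ be the multiplicity of $\lambda$, so that $F_0(n)=\lambda\log n-(m-1)\log\log n+O(1)$. Define $Y$ by
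$$F(X^n)=-\sum_i\log q(X_i)+F_0(n)-Y.$$
In a regular model, $2Y$ converges in law to $\chi^2_d$.

**Theorem 4** *For every $q$ in the machine, if $t\to\infty$ and $t/n\to0$, then*
$$P_q(Y>t)=(1+o(1))\,\frac{t^{\lambda-1}e^{-t}}{\Gamma(\lambda)}\Big(1-\frac{\log t}{\log n}\Big)^{m-1}.$$
*In particular, $P_q(2Y>2t)/P(\chi^2_{2\lambda}>2t)\to1$ if $m=1$ or $t=n^{o(1)}$.*

The proof changes the measure to the Bayes mixture and separates a random walk from a slowly changing term. These ideas come from sequential analysis [19,27].

(Proof) *Step 1: state density.* Put $H^*(w)=KL(p_w\|q)$. In a cube (3) with $k_1>0$, both $H$ and $H^*$ are $(1+o(1))u^{2k}/2$ as $u^k\to0$. Since $\langle a,\partial_1a\rangle=0$,
$$u_1\partial_1H^*=E_q[\log(1+\Delta)\,u^k(k_1a+u_1\partial_1a)]=(1+o(1))k_1u^{2k}.$$
So, if $u_1$ is replaced by the variable $H^*$ instead of $u^{2k}/2$, the root $u_1$ and the Jacobian change only by factors $1+o(1)$.

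After a partition of unity, the prior is $u^hdu$ times a continuous weight. The monomial calculation of [25, Chapter 4] then shows that $H^*$ has a density
$$v(\epsilon)\sim c\,\epsilon^{\lambda-1}|\log\epsilon|^{m-1}\qquad(\epsilon\to0)$$
under the prior, with $c>0$. (For continuous weights, substitute $-\log u_i$ and use dominated convergence.) Since $H/H^*\to1$, we have $e^{-F_0}\sim c\,\Gamma(\lambda)n^{-\lambda}(\log n)^{m-1}$, where $F_0=F_0(n)$. Also,
$$\varphi\{nH^*\le x\}\le Cx^\lambda e^{-F_0}\qquad(x\ge1).\tag{11}$$

*Step 2: change of measure.* Put $g(x)=e^{-x}1\{x>0\}$. Since $Z=e^{Y-F_0}$,
$$P_q(Y>t)=e^{F_0-t}\int E_w\,g(Y-t)\,\varphi(dw).\tag{12}$$
It suffices to show that the integral is $(1+o(1))v_n$, where $v_n=v(t/n)/n$.

We have $v_n\ge t^{-C}e^{-F_0}$, because $1-\log t/\log n\ge1/(1+\log t)$ eventually. Terms that are $O(t^{-A}e^{-F_0})$ for every $A$ are therefore negligible. The set $W'=\{nH^*>C_0t\}$ contributes
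$$E_q[Z(W')g(Y-t)]\le E_q\min\{Z(W'),e^{t-F_0}\}\le e^{(t-F_0)/2}E_qZ(W')^{1/2}.$$
By Lemma 2 (2) and (11), this is negligible for large $C_0$.

Put $\eta=1/100$. Split the rest of $W$ into $O(t^{J/2})$ cells of $\rho$-diameter at most $n^{-1/2}$. The cells of mass less than $\exp(-F_0-t^\eta)$ have negligible total mass, and we discard them. Below, $w$ lies in a remaining cell and all estimates are uniform in $w$. By (11), we may ignore events whose $P_w$-probability is $O(t^{-A})$ for every $A$.

*Step 3: splitting the sample.* Let one prime refer to the first $n-l$ samples and two primes to the last $l=\lfloor nt^{-1/4}\rfloor$. Put $Y'=\log Z'+F_0$ and $B=B(w,t^\eta/\sqrt n)$. Lemma 2 and (11) give
$$E_w\frac{L_w'}{Z'}\le Ce^{F_0+t^\eta},\qquad E_w\frac{Z'(B)}{L_w'}\le t^Ce^{-F_0},\qquad E_w\Big(\frac{Z'(B^c)}{L_w'}\Big)^{1/2}\le t^Ce^{-F_0/2-ct^{2\eta}}.$$
Let $\pi'$ be the posterior from the first block. By Markov's inequality, we may assume
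$$|Y'-\log L'_w|\le2t^\eta,\qquad\pi'(B^c)\le\exp(-t^\eta).\tag{13}$$

Now $Z/(Z'L''_w)=\int(L_u''/L_w'')\,\pi'(du)$. The part over $B^c$ has conditional mean $\pi'(B^c)$. For $u\in B$, the ratio $L''_u/L''_w$ is the last term of a product martingale. Burkholder's inequality and Lemmas 1 and 2 give, for all $s\ge2$,
$$\|L''_u/L''_w-1\|_{L^s(P_w)}\le C_s\sqrt l\,\rho(u,w)\le C_st^{\eta-1/8}.$$
By Minkowski's and Markov's inequalities, we may thus assume
$$|Y-Y'-\log L''_w|\le t^{-\eta}.\tag{14}$$

*Step 4: local limit.* Under $p_w$, the variable $\log(p_w/q)$ has mean $H^*$, variance $(2+o(1))H^*$, and $s$-th absolute moment $O((H^*)^{s/2})$. By moment inequalities and (13)–(14), we may assume $|Y-nH^*|\le t^{1/2+\eta}$. So only the shell $|nH^*-t|\le2t^{1/2+\eta}$ matters in (12).

In this shell, $\log L_w''$ has standard deviation $\tau\sim\sqrt2\,t^{3/8}$. By the nonuniform Berry–Esseen theorem [18], its standardized distribution function at $x$ differs from the normal one by $O(l^{-1/2}(1+|x|)^{-3})$. Here $l^{-1/2}=o(1/\tau)$, because $t/n\to0$. Let $\mathcal N$ be the standard normal density. Integration by parts gives, uniformly in $x$,
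$$E_w\,g(x+\log L''_w-lH^*)=\tau^{-1}\{\mathcal N(x/\tau)+o(1)(1+|x/\tau|)^{-3}\}.\tag{15}$$

For $|\theta|\le\delta$ we have $e^{-2\delta}g(x-\delta)\le g(x+\theta)\le e^{2\delta}g(x+\delta)$. So (14) allows us to apply (15), conditionally on the first block, with $x=Y'+lH^*-t\pm t^{-\eta}$. By (13), this $x$ is $U+o(\tau)$, where $U=\log L_w'+lH^*-t$. The error $o(\tau)$ is absorbed in (15).

The variable $U$ has mean $nH^*-t$ and variance $(2+o(1))t$. By the Berry–Esseen theorem, replacing it by a normal variable changes the expectations of $\tau^{-1}\mathcal N(U/\tau)$ and $\tau^{-1}(1+|U/\tau|)^{-3}$ by $O(n^{-1/2}/\tau)=O(t^{-7/8})$. Since $\tau=o(\sqrt t)$, we obtain
$$E_w\,g(Y-t)=\frac{\mathcal N(\zeta)+o(1)(1+|\zeta|)^{-2}}{\sqrt{2t}}+O(t^{-7/8}),\qquad\zeta=\frac{nH^*-t}{\sqrt{2t}}.$$
On the shell, $nH^*$ has prior density $(1+o(1))v_n$. Integration gives $(1+o(1))v_n$, as required. (Q.E.D.)

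**Remark.** Only the tail can be universal. For a gaussian mean in $[0,1]$ with true value $0$, the limit of $Y$ is $\xi^2/2+\log(2\Phi(\xi))$, where $\xi$ is standard normal and $\Phi$ is its distribution function. This takes negative values. Yet at the threshold whose true level is $0.01$, the $\chi_1^2$ tail is about $0.009$.

## 6 Three-Layer Perceptron

In this section, we apply the results to the perceptron with $M$ inputs, $K$ hidden units, and $N$ outputs,
$$f_w(x)=\sum_{k=1}^Ka_k\,\sigma(\beta_k\cdot\tilde x),\qquad\sigma=\tanh,\quad\tilde x=(x,1),\quad\beta_k=(b_k,c_k).$$
The noise is standard gaussian, the input has a density with bounded support, and each parameter ranges over a fixed interval $[-R,R]$.

The true function $f_0$ has $K_0\ge1$ units, with parameters $(a_k^0,\beta_k^0)$ in the interior. It is irreducible: $a_k^0\ne0$, $b_k^0\ne0$, and the $\beta_k^0$ are distinct up to sign. To first order, $\Delta_w$ is the inner product of $f_w-f_0$ with the noise. We therefore identify tangent vectors with functions of $x$.

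**Lemma 4** *If all $b_k\neq0$ and the $\beta_k$ are distinct up to sign, then $1$ and the functions $\sigma^{(j)}(\beta_k\cdot\tilde x)$, $j\ge0$, are linearly independent over the polynomials.*

(Proof) We use poles, as in [7]. Restricting a relation to a generic line, we may assume $M=1$. Take a unit in the relation with maximal $|b_k|$. Its poles are $(i\pi l/2-c_k)/b_k$ with $l$ odd. Another unit $k'$ shares such a pole only if $c_{k'}/b_{k'}=c_k/b_k$ and $lb_{k'}/b_k$ is an integer. The first condition forces $|b_{k'}|<|b_k|$, so the second fails for all large primes $l$. The polynomial multiplying the highest derivative of unit $k$ must vanish at these infinitely many poles, which is a contradiction. (Q.E.D.)

**Theorem 5** *(1) Select $K\in\{1,\dots,K_{\max}\}$, where $K_{\max}>K_0$, by minimizing the stochastic complexity. With Jeffreys' or corrected priors,*
$$P(K\ne K_0)=n^{-(M+N+1)/2+o(1)}.$$
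*With positive priors,*
$$P(K\ne K_0)\ge n^{-\min(M+1,N)/2-o(1)}.$$

*(2) For the comparison of $K_0$ with $K_0+1$ units, Jeffreys' prior gives an efficient rule. If $N>M+1$, positive priors give an inefficient rule for every threshold $\gamma>0$. When $\gamma$ is tuned to match the exponent of Jeffreys' prior, this rule misses alternatives that Jeffreys' prior detects.*

(Proof) Let machines 1 and 2 have $K_0$ and $K_0+1$ units. By Lemma 4, machine 1 has finitely many true parameters, and its Fisher matrix is nonsingular at each. So $\mathcal C_1$ is a linear space $T$, on which $\lambda_1(\cdot)=d_1/2$ for all three priors.

*Two families of directions.* First let $y=z+a\sigma(\beta\cdot\tilde x)$, where $z\in T$, $a\ne0$, $b\ne0$, and $\beta\ne\pm\beta_k^0$ is an interior point. We obtain $\epsilon y$ within $\delta\epsilon$ from a box of parameters whose sides are of order $\epsilon$ for the first $K_0$ units and the last output weight, and of order one for the last $\beta$. This box has volume $\asymp\epsilon^{d_1+N}$. On it, $\sqrt{\det I}\asymp\epsilon^{M+1}$ by Lemma 4. Using Lemma 3 (3), we get
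$$\lambda_2(y)=d_2/2\ \text{ (Jeffreys)},\qquad\lambda_2(y)\le(d_1+N)/2\ \text{ (positive)}.\tag{16}$$

Next let $y=z+a(\beta\cdot\tilde x)$ with $a,\beta\neq0$ and $a$ interior. Keeping the last output weight near $a$ and the last input weight near $\epsilon\beta$, we get
$$\lambda_2(y)\le(d_1+M+1)/2\ \text{ (positive)}.\tag{17}$$
By Lemma 4, both kinds of $y$ lie outside $T$. We can choose $z$ so that $y$ is orthogonal to $T$.

*Proof of (1).* On the ray of such an orthogonal $y$, we have $D(h)\ge\|h\|^2/2+d_1/2-\lambda_2(y)$. Theorem 2, with (16), (17), and Theorem 1, gives the lower bounds.

For Jeffreys' or corrected priors and any $K>K_0$, we have $D(h)\le\|h\|^2/2-(K-K_0)(M+N+1)/2$. This gives the upper bound for overestimation. Machines with $K<K_0$ are at positive distance from $q$. By Lemma 2, they are selected with exponentially small probability.

*Jeffreys' prior in (2).* By (16), lower semicontinuity, and Theorem 3, it suffices to show that the directions in (16) are dense in $\mathcal C_2$. Let $(f_{w_i}-f_0)/\epsilon_i\to y$ and $w_i\to w$. By Lemma 4, after permutations and sign changes, the first $K_0$ input weights of $w$ are the $\beta_k^0$. Let $\beta$ be the last one.

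Suppose that $\beta\ne\pm\beta_k^0$ for all $k$. Then the first $K_0$ units converge to the true ones. The normalized last units accumulate only at nonzero functions $a\sigma(\beta\cdot\tilde x)$ or at nonzero affine functions, none of which lies in $T$. So the last unit and the deviation of the other parameters are both $O(\epsilon_i)$. Hence $y$ is a limit of sums of an element of $T$ and one unit.

Suppose instead that two units $(a',\beta')$ and $(a'',\beta'')$ approach $\beta_1^0$. Put $a=a'+a''$, which tends to $a_1^0$, and $\delta=\beta''-\beta'$. Write $a''=\alpha a+a^\perp$ with $a^\perp$ orthogonal to $a$. Expanding both units around $\beta'+\alpha\delta$ gives
$$f_{w_i}-f_0=z+a^\perp\sigma'(\beta_1^0\cdot\tilde x)(\delta\cdot\tilde x)+\tfrac12\alpha(1-\alpha)a_1^0\sigma''(\beta_1^0\cdot\tilde x)(\delta\cdot\tilde x)^2+o(\varrho),$$
where $z\in T$ and $\varrho=\|z\|+|a^\perp||\delta|+|\alpha(1-\alpha)||\delta|^2$. By Lemma 4, the norm of the right side is comparable to $\varrho$. Hence, modulo $T$,
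$$y=A\,\sigma'(\beta_1^0\cdot\tilde x)(\nu\cdot\tilde x)+s\,a_1^0\sigma''(\beta_1^0\cdot\tilde x)(\nu\cdot\tilde x)^2$$
for some vectors $A,\nu$ and a real $s$. Modulo $T$, this is the limit as $\eta\to0$ of the single units $(A/\eta+2sa_1^0/\eta^2)\,\sigma((\beta_1^0+\eta\nu)\cdot\tilde x)$. This proves the density.

*Positive priors in (2).* At every true parameter of machine 2, the Fisher matrix has rank at least $d_1$. So $\lambda_2\ge d_1/2$, and Theorem 3 (2) applies for every $\gamma>0$.

Let $y$ be as in (16), and let $w$ be a true parameter over which a face in (4) has direction $y$. Then $y$ is proportional to the leading Taylor coefficient of $f-f_0$ along an analytic arc from $w$. By Lemma 4, the extra unit of $w$ has input weight $\pm\beta$. The Fisher matrix at $w$ then has rank at least $d_1+N$, so near $w$ the set $\{\|\Delta\|\le\epsilon\}$ has mass $O(\epsilon^{d_1+N})$.

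Thus $\lambda_2(y)=(d_1+N)/2$. If $N>M+1$, comparison with (17) shows that $\lambda_2(\cdot)$ is not constant on $\mathcal C_2\setminus T$. Theorem 3 and its proof give the remaining assertions. (Q.E.D.)

## 7 Discussion

Generalization and model selection depend on different features of the function $\lambda(y)$. The cumulative generalization error $F(n)-Sn$ is governed by its minimum, while efficient selection requires it to be constant. A positive prior lowers the minimum by favoring some directions, and it can then miss signals in the others. The corrected prior treats all directions equally, and gives up the gain in generalization. This makes precise the distinction drawn in [24].

Priors built from Hellinger packing numbers were proposed in [10] and secure lower bounds on the mass of balls. Theorem 1 also needs a matching upper bound at every point, without logarithmic loss.

The results have some limits. Condition (A) excludes noncompact parameter sets and density ratios with only finitely many moments. The constant $C_q$ depends on $q$, and efficiency is proven at distances of order $\sqrt{\log n/n}$ from a fixed $q$. Theorem 4 concerns a simple null hypothesis and a prior of analytic type.

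## 8 Conclusion

Three facts have been proven for analytic learning machines with arbitrary singularities.

(1) A coordinate-free correction of Jeffreys' prior makes BIC the stochastic complexity, up to $O_p(1)$, at every true distribution in the machine.

(2) The directional learning coefficient determines the error exponents of Bayesian model selection, and the corrected prior is efficient.

(3) For priors of analytic type, the stochastic complexity has a chi-square tail with $2\lambda$ degrees of freedom.
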